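# Universal Safe Exploration in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent exploring a non-ergodic Markov decision process may end up somewhere it cannot leave. Moldovan and Abbeel proposed to constrain the probability of returning home under a Bayesian belief. Their method certifies one plan at a time and does not guarantee how much is explored. We give an algorithm that is safe over its whole lifetime and learns whatever any sufficiently safe policy could learn, under every belief, however correlated. From its data one can reproduce $k$ independent runs of any policy whose risk of not returning is at most $\delta$, except for an expected fraction $\varepsilon$ of the runs. The policy need not be known in advance. With $S$ states and $A$ actions, the algorithm's own risk is $\tilde O((k+S/\varepsilon)SA\delta/\varepsilon^3)$. This bound does not depend on the belief and is polylogarithmic in the length of the runs. We show that the best possible bound is $\tilde\Theta(kSA\delta/\varepsilon)$, so for fixed $\varepsilon$ and $k\ge S$ the algorithm is optimal up to logarithms. It runs in polynomial time given posterior samples and a near-optimal routine for returning home. We also give a polynomial-time routine that suffices for all policies whose safety can be certified from the marginals of the belief.

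## 1. Introduction

A survey party sent into an unmapped cave rarely knows which questions will later be asked of its notes. It goes in a short way, comes back, and uses what it saw to decide how far to go next. A reckless party is eventually trapped, and a timid one comes back with little. We would like the party to come back with everything that any careful party could have found.

Classical exploration algorithms (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002) come close to this when all mistakes can be undone. For other environments, Moldovan and Abbeel (2012) defined safety as the ability to return home with high probability under a belief over Markov decision processes (MDPs). They stressed that the belief must be correlated across states, since the agent has to learn about an action before trying it. They showed that their constraint is NP-hard and replaced it with a conservative one. This leaves open whether an efficient explorer can keep its accumulated risk small and also be guaranteed to explore. We show that it can.

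Our first contribution is a benchmark that makes sense for every belief. We ask that the explorer's data suffice to *replay* every safe policy, including adaptive and computationally unbounded ones. We determine, up to a logarithm, how much risk this requires (Theorem 1).

Our second and main contribution is an algorithm that meets the benchmark with nearly that risk (Theorem 2 and Corollary 3). It plans only in ordinary MDPs on the original state space and treats the way home as a black box. Thus lifelong safe exploration reduces in polynomial time to returning home once.

A third contribution is a polynomial-time way to supply the black box. It is complete, up to a polynomial, among all certificates that use only the marginals of the belief (Theorem 4).

Earlier guarantees for safe exploration concern particular kinds of prior knowledge. Turchetta et al. (2016) assume known deterministic dynamics and a Gaussian process model of safety. Prajapat et al. (2025) and Wendl et al. (2026) treat continuous dynamics with calibrated error bounds. The closest result is by Roderick et al. (2021), who treat finite stochastic MDPs. They require known analogies between state-actions, a lower bound on nonzero transition probabilities, and an assumption that the safe set can always be expanded. Huang et al. (2023) study safe reward-free exploration with resets and a strictly safe baseline. Saligrama (2026) shows that safety can make it impossible to match an oracle that knows the model, which is why we compare with other learners. These guarantees are worst-case over a model class, whereas ours are averages under the belief. We know of no earlier completeness guarantee for arbitrary beliefs over non-ergodic MDPs.

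Several of our tools are borrowed. Assembling trajectories from stored transitions appears in Fonteneau et al. (2013), Mandel et al. (2016) and Wang et al. (2020). The last of these also uses the quantiles of visit counts that appear in our proof of Theorem 1. Exploring everything that any admissible policy could explore is the goal of Mansour et al. (2016), under incentive constraints. Our bonus decays like that of Kolter and Ng (2009), and Hellinger comparisons of models are standard (Foster et al., 2021). The quantile Bellman operator in Theorem 4 and its soundness are due to Lobo et al. (2023).

## 2. Notation and Assumptions

There are $S$ states, $A$ actions, and $N=SA$ state-action *pairs*, denoted by $e$. The agent starts at the home state $s_0$.

A parameter $\theta$ is drawn once from the belief $\beta$, which is arbitrary. Using pair $e$ produces an *outcome* $z\sim Q^\theta_e$, consisting of the next state and an observation. Observations model rewards and remote sensing. They lie in a finite set whose size enters none of our bounds. We write $z\to s$ or $z\to B$ when the next state is $s$ or lies in $B$, and $P^\theta_e$ for the law of the next state. For a belief $b$, the posterior after seeing $z$ at $e$ is $b^{e,z}$.

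Policies may be randomized and may depend on the whole history. The state, pair and history at time $t$ are $X_t$, $e_t$ and $H_t$, where $H_t$ ends on arrival at $X_t$. A *run* of a $T$-step policy is its history $H_T$. Probabilities include the draw of $\theta$ unless stated otherwise. The notation $\tilde O$ hides polylogarithmic factors in all the numerical parameters.

## 3. Problem Formulation

### 3.1. Exploration Objective

An *explorer* is a policy with a rule for halting. It produces a record of what it did and saw.

An explorer **$(k,\varepsilon)$-covers** a $T$-step policy $\pi$ if some randomized procedure turns its record into a list of $k$ entries, each a history or a blank, such that:

- the list can be coupled with $k$ runs of $\pi$, independent given $\theta$, so that every non-blank entry equals the corresponding run;
- the expected fraction of blanks is at most $\varepsilon$.

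The procedure knows $\pi$ but not $\theta$.

Already for $k=1$, covering implies the usual goals of exploration. Suppose that a run of $\pi$ suffices with probability $q$ to map a region or to identify a near-optimal policy. Then the explorer's record suffices with probability at least $q-\varepsilon$. The Bayes decision based on the record does at least this well, so $\pi$ never has to be identified.

### 3.2. Safety Constraint

The **risk** of an explorer is the probability that it does not halt at home. A $T$-step policy has **risk at most $\delta$** if some continuation reaches $s_0$ at or after time $T$ with probability at least $1-\delta$. This is the constraint of Moldovan and Abbeel at safety level $1-\delta$, except that the return policy may use everything it has observed.

Covering all such policies must cost more than $\delta$, since they can spend their risk in different places. The following theorem, proven in the appendix, says how much more. The answer does not depend on $T$.

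**Theorem 1.** *Let $0<\delta\le\varepsilon\le 1/2$.*

*(a) For every belief and every $T$, there is an explorer with risk*
$$\rho\le 2k\delta\left\lceil \frac{2N}{\varepsilon}\ln\frac{2N}{\varepsilon}\right\rceil$$
*that $(k,\varepsilon+\rho)$-covers every $T$-step policy of risk at most $\delta$.*

*(b) For $S,A\ge2$ and $T\ge S$, there is a belief under which any explorer that $(k,\varepsilon)$-covers all these policies has risk at least*
$$\tfrac14\,k\,(S-1)(A-1)\left\lfloor \tfrac1{2\varepsilon}\right\rfloor\delta .$$

Part (a) comes from the minimax theorem applied to all history-dependent policies, so it gives no efficient algorithm.

### 3.3. Counter-Examples to Simpler Rules

Three examples show what an efficient rule has to account for.

First, a fixed threshold on the risk of each step is not enough. Suppose a measurement destroys the agent with probability $\delta$. A threshold below $\delta$ excludes the safe policy that measures once. Any other threshold allows $T$ measurements, with risk $1-(1-\delta)^T$. Such hazards must be charged on every use.

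Second, not all risk can be charged on every use. Suppose a room contains a harmless instrument and its exit is blocked with probability $\delta$. Staying for $T$ measurements has risk $\delta$, not $T\delta$.

Third, a destination cannot be judged by the current belief. Suppose a hidden fair bit decides which of two states is a trap, and an action always leads to the other one. Each state looks dangerous, yet the action is perfectly safe. The return must be assessed after the outcome is known.

## 4. Guaranteed Safe, Guaranteed Complete Exploration

A **return routine** is a possibly randomized procedure that receives a state $s$ and a belief $b$, and controls the agent until it reaches home or gives up. Let $f(s,b,\theta)$ be its probability of failure in environment $\theta$, with $f(s_0,b,\theta)=0$.

A $T$-step policy is **$\delta$-guarded** by the routine if each history $h$ of length at most $T$ can be assigned a function $\ell_h(\theta)\in[0,\bar\ell]$ such that
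$$E_b\,f(s,b,\theta)\le E_b\,\ell_h(\theta)\quad\text{for all beliefs } b, \tag{1}$$
where $s$ is the last state of $h$, and such that under the policy
$$E\max_{t\le T}\ell_{H_t}(\theta)\le\delta. \tag{2}$$
The bound $\bar\ell\ge1$ will matter only through its logarithm. For example, if the routine picks the best of a library of backup controllers, then $\ell_h$ can be the failure probability of any controller in the library.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. For every belief and every return routine, Algorithm 1 has risk*
$$\rho=\tilde O\!\left(\frac{(k+S/\varepsilon)\,SA}{\varepsilon^3}\,\delta\right)$$
*and $(k,\varepsilon+\rho)$-covers every $\delta$-guarded $T$-step policy. Apart from returns, it takes $\tilde O((k+S/\varepsilon)SAT/\varepsilon^2)$ steps in expectation. Its numbers of arithmetic operations, posterior samples, simulated steps and simulated runs of the routine are polynomial in $S,A,T,k,1/\varepsilon,1/\delta$ and $\ln\bar\ell$.*

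**Corollary 3.** *Suppose that for every $(s,b)$ the routine's failure probability under $b$ is within $\delta$ of the best possible. Then the bounds of Theorem 2 hold with all policies of risk at most $\delta$ in place of the $\delta$-guarded ones.*

Consider any learning task that some policy solves with risk $\delta$ in $\mathrm{poly}(1/\delta)$ steps, for every $\delta$. Choose $\delta$ to be $\varepsilon^5/(S^2A)$ divided by logarithmic factors. Algorithm 1 then solves the task in polynomially many outbound steps, with risk $\varepsilon$ and additional failure probability $2\varepsilon$. If there is a known sure way home from every state that is not a trap, the required routine is immediate and only posterior sampling is needed.

The algorithm makes a sequence of excursions from home. Its parameters are
$$\omega=\frac{\varepsilon}{30},\qquad Y=\ln\frac8\omega,\qquad \eta=\frac{80Y\delta}{\omega^2},\qquad \varphi=\frac{\eta\omega}{16ST},\qquad T'=\frac{4TY}{\omega},$$
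$$J=\left\lceil\log_2\frac{16T'}{\omega}\right\rceil,\qquad \zeta=\frac{\omega\delta}{T\bar\ell},\qquad L=\ln\frac{2NSJ}{\zeta},\qquad K=\left\lceil\frac{16(k+1)NJ}{\omega^2}\right\rceil .$$
We assume $k\ge 8SL/\omega$. For smaller $k$, use $\lceil 8SL/\omega\rceil$ instead and keep a random sublist of the required length. Each excursion is planned in two steps.

**Step one: price the ways home.** An *item* $i$ is a state $s$ or a transition $(e,s)$. For each item we store an earlier posterior $b_i$, which will be handed to the routine. The corresponding losses are
$$\lambda_s(\theta)=f(s,b_s,\theta),\qquad \lambda_{e,s}(\theta)=\sum_{z\to s}Q^\theta_e(z)\,f\big(s,(b_{e,s})^{e,z},\theta\big).$$
Under the current posterior $b$, the *price* of item $i$ is $p_i=\varphi+E_b\lambda_i$. Set
$$B=\{s:p_s>\eta\},\qquad \kappa(e)=\frac{\omega}{4T}+\frac1\eta\sum_{s\in B}p_{e,s}. \tag{3}$$
States outside $B$, which include $s_0$, can be visited repeatedly at no charge. The danger of landing in $B$ is charged on every use of a pair, and is assessed given the outcome.

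**Step two: plan the way out.** If $e$ has been used $n_e$ times on outbound trips, its *level* and *bonus* are
$$j(e)=\min\{J,\lfloor\log_2(1+n_e/k)\rfloor\},\qquad \xi(e)=2^{-j(e)}.$$
Let $\hat P_e$ be the empirical law of the next state over the first $k(2^{j(e)}-1)$ uses. At level zero it is arbitrary. Solve the discounted MDP given by $\hat V=0$ on $B$ and
$$\hat V(s)=\max_{e=(s,a)}\ \exp(-\kappa(e))\left[\xi(e)+(1-\xi(e))\,\hat P_e\hat V\right],\qquad s\notin B. \tag{4}$$
In this MDP the agent quits before each step with probability $1-\exp(-\kappa(e))$. Otherwise it acts, and then *wins* with probability $\xi(e)$. The value is the probability of winning.

**Algorithm 1: Universal safe exploration**

Set $b\leftarrow\beta$ and $b_i\leftarrow\beta$ for every item. Repeat:

1. For each item $i$, replace $b_i$ by $b$ if this lowers $p_i$.
2. Compute $B,\kappa,\xi,\hat P$, and solve (4) for $\hat V$ and an optimal stationary policy.
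3. Halt if $\hat V(s_0)<\omega$ or if $K$ excursions have been made.
4. Draw $W\sim\mathrm{Exp}(1)$ and follow the policy. Stop before any step that would raise this excursion's total of $\kappa$ above $\min(W,Y)$. After using $e$, stop with probability $\xi(e)$. Also stop on entering $B$.
5. Let $s$ be the current state. If $s\notin B$, call the routine with $b_s$. If $s\in B$ was entered by pair $e$ with outcome $z$, call it with $(b_{e,s})^{e,z}$. If the routine fails, exploration ends.
6. Update $b$ and the counts with the outbound steps only.

The proof, given in the appendix, rests on two observations. The first is that prices are supermartingales. An excursion may reveal that its way home was underpriced, but the total effect of such surprises over a lifetime is logarithmic for each item. The second is that a policy replayed from our record knows nothing that we do not know. If our prices are high along its path, then it was itself taking a large risk.

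Finally, we supply a routine that runs in polynomial time. Fix a discount $\gamma<1$, and let $\sigma$ be the time taken to reach home. Define
$$r^\sharp(s,b)=\sup_{b'}\ \inf_{\text{policies from } s}\ E_{b'}[1-\gamma^{\sigma}].$$
Here $b'$ ranges over beliefs on MDPs without observations that give each row $P_e$ the same law as $b$ does. Any valid bound on this loss that is computed from the row marginals alone is at least $r^\sharp$. The reward correction of Moldovan and Abbeel, applied to discounted dynamics, is one such bound.

Call a policy **$\delta$-certifiable** if $E\,r^\sharp(X_\tau,\beta_\tau)\le\delta$ for every stopping time $\tau\le T$ of its history, where $\beta_\tau$ is its posterior at time $\tau$.

**Theorem 4.** *Suppose $\delta'=8S^{4/3}\delta^{1/3}<1$. There is a return routine, with time and number of posterior samples polynomial in $S,A,1/\delta$ and $1/(1-\gamma)$, by which every $\delta$-certifiable policy is $\delta'$-guarded, with $\bar\ell=4(S\delta)^{-1/3}$.*

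Together, Theorems 2 and 4 give a polynomial-time explorer that covers every certifiable policy and needs only to sample models from the posterior.

## 5. Discussion

Safe exploration needs no structural assumption on the belief in order to be complete. Beyond inference, its only computational obstacle is the way home. Our results have the following limits.

- For $k<S$, Algorithm 1 exceeds the lower bound by a factor of about $S/k$. Its dependence on $\varepsilon$ is also worse than that of Theorem 1.
- The guarantees are averages under $\beta$, and are only as reliable as that belief.
- The constants are large, and we have not tested the algorithm experimentally.

## References

Brafman, R. and Tennenholtz, M. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

Fonteneau, R., Murphy, S., Wehenkel, L., and Ernst, D. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 2013.

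Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Huang, R., Yang, J., and Liang, Y. Safe exploration incurs nearly no additional sample complexity for reward-free RL. *ICLR*, 2023.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

Kolter, J. Z. and Ng, A. Near-Bayesian exploration in polynomial time. *ICML*, 2009.

Lobo, E., Cousins, C., Zick, Y., and Petrik, M. Percentile criterion optimization in offline reinforcement learning. *NeurIPS*, 2023.

Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

Mansour, Y., Slivkins, A., Syrgkanis, V., and Wu, Z. S. Bayesian exploration: incentivizing exploration in Bayesian games. *EC*, 2016.

Moldovan, T. M. and Abbeel, P. Safe exploration in Markov decision processes. *ICML*, 2012.

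Prajapat, M., Köhler, J., Zeilinger, M., and Krause, A. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.

Roderick, M., Nagarajan, V., and Kolter, J. Z. Provably safe PAC-MDP exploration using analogies. *AISTATS*, 2021.

Saligrama, V. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

Turchetta, M., Berkenkamp, F., and Krause, A. Safe exploration in finite Markov decision processes with Gaussian processes. *NeurIPS*, 2016.

Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

Wang, R., Du, S., Yang, L., and Kakade, S. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.

Wendl, M., As, Y., Prajapat, M., Pollak, A., Coros, S., and Krause, A. Safe exploration via policy priors. arXiv:2601.19612, 2026.

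## Appendix

Given $\theta$, attach to each pair $e$ a *tape* of independent draws from $Q^\theta_e$. Outbound steps read these tapes in order. Returns use separate randomness, and their outcomes are discarded.

We analyze the *protected* process, in which the agent is put back at home even when a return fails. It agrees with the real process until the first failure. The real risk is therefore at most the expected number of failed returns in the protected process. The real expected fraction of blanks exceeds the protected one by at most the risk.

We repeatedly use Ville's inequality: a nonnegative supermartingale with initial mean $a$ reaches $x$ with probability at most $a/x$.

### Proof of Theorem 1

**(a)** It suffices to treat $k=1$ and repeat the explorer $k$ times with fresh tapes.

Every policy is equivalent to a mixture of the finitely many deterministic $T$-step policies. Let $\mathcal D$ be the polytope of mixtures for which the average infimal risk is at most $\delta$. It contains every policy of risk at most $\delta$, and each of its vertices has risk at most $2\delta$.

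Let $m=\lceil(2N/\varepsilon)\ln(2N/\varepsilon)\rceil$. Consider the finite game in which the explorer picks $m$ vertices and runs them in turn, while an opponent picks one vertex. The opponent wins if its policy, run from the start of the tapes, needs a cell that the explorer did not read.

Fix a mixed strategy $\nu$ of the opponent, and let the explorer draw its $m$ vertices independently from $\nu$. Given $\theta$, let $u_e$ be the largest integer such that a run drawn from $\nu$ uses $e$ at least $u_e$ times with probability at least $\varepsilon/(2N)$. The opponent uses some $e$ more than $u_e$ times with probability at most $\varepsilon/2$. The explorer reads fewer than $u_e$ cells of some tape $e$ with probability at most $N\exp(-m\varepsilon/(2N))\le\varepsilon/2$. So the opponent wins with probability at most $\varepsilon$.

By the minimax theorem, one mixed strategy of the explorer achieves this against every vertex, and hence against all of $\mathcal D$. It has at most $2m\delta$ failed returns in expectation.

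**(b)** Let $m=\lfloor1/(2\varepsilon)\rfloor$. The states are a trap and a cycle of length $S-1$ through $s_0$. Action 1 moves along the cycle and displays a hidden number $\theta_0$, uniform on $\{1,\dots,m\}$.

Each of the other $(S-1)(A-1)$ pairs on the cycle is *risky* and has its own hidden string of $2k$ independent fair bits. Using such a pair displays a uniformly random position of its string, together with the bit there. It then leads to the trap with probability $m\delta$, and otherwise leaves the state unchanged.

For a risky pair $e$ and $j\le m$, consider the policy that observes $\theta_0$, walks to $e$, uses it once if $\theta_0=j$, and otherwise takes only action 1. Its risk is $\delta$.

Suppose the explorer covers this policy, and condition on $\theta_0=j$. In expectation at least $k(1-m\varepsilon)\ge k/2$ entries are non-blank. The expected number of pairs of runs that display the same position is at most $\binom k2/(2k)\le k/4$. So the list displays at least $k/4$ distinct positions in expectation.

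A bit that the explorer has not seen is uniform given its record, whereas non-blank entries are almost surely correct. Hence the explorer uses $e$ at least $k/4$ times in expectation. This holds for all $j$ and $e$. The probability of being trapped is $m\delta$ times the expected number of risky steps, which gives the bound. ∎

### Proof of Theorem 2

In the protected process, $b$ is the true posterior given everything the algorithm has recorded or drawn. We write $P=P^\theta$.

We allow prices to be estimated. Write $\bar p_i=\varphi+E_b\lambda_i$ for the exact price. We use only two properties:

- $\bar p_i\le p_i\le2\bar p_i$;
- after line 1, $\bar p_i$ is at most $1+1/K$ times the smaller of the exact prices of the two candidates.

Estimates with error at most $\varphi/(2K)$ provide both. By Hoeffding's inequality, polynomially many simulations make all estimates this accurate, except with probability $\omega\delta$. We analyze the run in which any inaccurate estimate is replaced by the exact value. This adds at most $\delta$ to the risk and $\omega$ to the fraction of blanks.

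There are at most $K$ excursions, each with at most $T'$ outbound steps, and (4) is a linear program. This proves the computational claim. The rest of the theorem follows from Lemmas 6–8.

Call the current model *accurate* if every pair of positive level satisfies
$$\sum_s\Big(\sqrt{\hat P_e(s)}-\sqrt{P_e(s)}\Big)^2\le\frac{\omega\,\xi(e)}4. \tag{5}$$
Let $\mathcal A$ be the event that the model is always accurate.

**Lemma 5.** *We have $\Pr(\mathcal A^c)\le\zeta$. If the model is accurate, the winning probabilities $\hat u$ and $u$ of any stationary policy in (4), under $\hat P$ and $P$ respectively, satisfy $|\sqrt{u}-\sqrt{\hat u}|\le\sqrt\omega/2$.*

*Proof.* Relative entropy is at least the sum of squared differences of square roots. So Chernoff's bound gives
$$\Pr\big((\sqrt{\hat q}-\sqrt q)^2>L/m\big)\le2\exp(-L)$$
for the frequency $\hat q$ of an event of probability $q$ in $m$ trials. Apply this to all $e$ and $s$, and to $m=k(2^j-1)\ge k2^{j-1}$ for $1\le j\le J$. Except with probability $\zeta$, the left side of (5) is always at most $2SL\xi(e)/k\le\omega\xi(e)/4$.

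For the second claim, record each trajectory until it quits, wins or enters $B$, omitting the state reached by a winning step. Let $2d(s)$ be the sum, over trajectories from $s$, of the squared difference between the square roots of their probabilities under $P$ and $\hat P$. Then $d=0$ on $B$. Elsewhere, let $e$ be the chosen pair and $c=\exp(-\kappa(e))(1-\xi(e))<1$. We have
$$d(s)=c\Big[1-\sum_{s'}\sqrt{P_e(s')\hat P_e(s')}\,(1-d(s'))\Big]\le(1-c)\frac\omega8+c\max_{s'}d(s').$$
This uses (5) and $\xi(e)\le1-c$ at positive levels, and $c=0$ at level zero. Hence $d\le\omega/8$, and $(\sqrt u-\sqrt{\hat u})^2\le2d\le\omega/4$. ∎

**Lemma 6.** *The number $n$ of excursions satisfies $En\le2\omega K$ and $\Pr(\mathcal A,\ n=K)\le\omega$.*

*Proof.* Condition on $\theta$ and the past at the start of an excursion with an accurate model. By Lemma 5, its policy wins with probability at least $\omega/4$ if the budget is $W$. Truncating the budget at $Y$ loses at most $\exp(-Y)=\omega/8$. Wins at pairs that began the excursion at level $J$ have probability at most $T'2^{-J}\le\omega/16$. So the excursion wins at a pair that began below level $J$ with probability at least $\omega/16$.

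We count such wins over the lifetime. At most $NJ$ of them occur at a pair whose level has already risen during that excursion. For the others, note that each pair is used at most $k2^j$ times while at level $j<J$, and each such use wins with probability $2^{-j}$. They therefore number at most $kNJ$ in expectation.

The expected number of excursions with an accurate model is thus at most $16(k+1)NJ/\omega\le\omega K$. Markov's inequality gives the second claim. The remaining excursions contribute at most $K\zeta\le\omega K$ to $En$. ∎

In particular, the expected number of outbound steps is at most $2\omega KT'=\tilde O(kNT/\varepsilon^2)$.

**Lemma 7.** *Let $\Lambda=1+\ln(1+1/\varphi)$. The expected number of failed returns is at most*
$$4\eta Y(En+NS\Lambda)=\tilde O(kN\delta/\varepsilon^3).$$

*Proof.* Let $\psi(x)=x-1-\ln x$. This function is convex and nonnegative, and $x\le2+2\psi(x)$.

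Fix an excursion and condition on the algorithm's information at its start. Let $\mathcal F_t$ be its information after $t$ steps, including the decision whether to take another. Keeping the stored beliefs fixed, define the positive martingales
$$R_t(i)=\big(\varphi+E[\lambda_i\mid\mathcal F_t]\big)/\bar p_i .$$
They start at 1. Let $R(i)$ be the value at the end of the outbound trip, and let $\Psi_i=E\,\psi(R(i))=-E\ln R(i)$.

The next exact price satisfies $\bar p_i'\le(1+1/K)\,\bar p_iR(i)$. Therefore
$$\Psi_i\le\ln\bar p_i-E\ln\bar p'_i+1/K.$$
Exact prices lie in $[\varphi,1+\varphi]$, so the expected sum of $\Psi_i$ over all excursions is at most $\Lambda$.

If the trip ends at $s\notin B$, the conditional probability of failure is at most $\bar p_sR(s)\le\eta(2+2\psi(R(s)))$. Such endings contribute at most $2\eta(1+\sum_s\Psi_s)$.

The probability of ending in $B$ and then failing is, with $t$ ranging over the steps taken,
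$$E\sum_t\sum_{s\in B}\lambda_{e_t,s}(\theta)\le E\sum_t\sum_{s\in B}p_{e_t,s}R_t(e_t,s)=E\sum_t\sum_{s\in B}p_{e_t,s}R(e_t,s).$$
The equality is the martingale property. The budget ensures that $\sum_t\sum_{s\in B}p_{e_t,s}\le\eta Y$ on every path. So this probability is at most $2\eta Y(1+\sum_{e,s}\Psi_{e,s})$.

Summing both contributions over all excursions proves the lemma. ∎

**Lemma 8.** *The protected process $(k,28\omega)$-covers every $\delta$-guarded policy $\pi$.*

*Proof.* For $r=1,\dots,k$, run $\pi$ with its own random seed on cells $r,k+r,2k+r,\dots$ of each tape. Given $\theta$, these are independent runs of $\pi$. Entry $r$ is this run if all the cells it needs are in the record, and is blank otherwise. We bound the probability that a uniformly chosen entry is blank.

Let $b,B,\kappa,\xi,\hat P$ have their final values. As long as a run's total bonus is below 1, it has used each $e$ at most $2^{j(e)}-1$ times, so it has read only recorded cells. A blank therefore requires $\sum_{t<T}\xi(e_t)\ge1$.

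Let $\tau$ be the last time $t<T$ at which
$$\sum_{u<t}\xi(e_u)<1,\qquad X_0,\dots,X_t\notin B,\qquad \sum_{u<t}\hat P_{e_u}(B)\le2Y+1 .$$
These conditions hold at $t=0$. If the entry is blank, one of the following occurs, with all sums taken over $t\le\tau$.

1. $\sum\xi(e_t)<1$ and $X_{\tau+1}\in B$.
2. $\sum\kappa(e_t)>\omega$.
3. $\sum\xi(e_t)<1$, $X_{\tau+1}\notin B$, and $\sum\hat P_{e_t}(B)>2Y+1$.
4. $\sum\kappa(e_t)\le\omega$ and $\sum\xi(e_t)\ge1$.

Let $\mathcal G$ be generated by the algorithm's record and randomness, the seeds of the runs, and $r$. The posterior given $\mathcal G$ is $b$. The variables $\tau$, $H_\tau$ and $e_\tau$ are $\mathcal G$-measurable, and so is $H_{\tau+1}$ when $\sum_{t\le\tau}\xi(e_t)<1$.

On $\mathcal A$, inequality (5) gives, for pairs of positive level,
$$P_e(B)\le2\hat P_e(B)+\xi(e),\qquad \hat P_e(B)\le2P_e(B)+\xi(e). \tag{6}$$
Every pair in a sum of bonuses below 1 has positive level.

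*Case 1.* The current posterior was a candidate in line 1. By (1),
$$\eta<p_{X_{\tau+1}}\le4\big(\varphi+E[\ell_{H_{\tau+1}}\mid\mathcal G]\big).$$
So the conditional expectation exceeds $\eta/8$. By (2), this case has probability at most $8\delta/\eta\le\omega$.

*Case 2.* Write $H_tz$ for $H_t$ extended by $e_t$ and $z$, and set
$$\Phi=\sum_{t\le\tau}\sum_{z\to B}Q^\theta_{e_t}(z)\,\ell_{H_tz}(\theta).$$
Apply (1) to each belief $b^{e_t,z}$, and weight it by the predictive probability of $z$. This gives
$$\sum_{t\le\tau}\sum_{s\in B}p_{e_t,s}\le4\big(ST\varphi+E[\Phi\mid\mathcal G]\big).$$
By (3), Case 2 implies $E[\Phi\mid\mathcal G]>\eta\omega/8=10Y\delta/\omega$.

To bound $E\Phi$, let $\ell^*_t=\max_{u\le t}\ell_{H_u}(\theta)$ and $M=\sum_{t\le\tau}P_{e_t}(B)$. Since $\ell_{H_tz}\le\ell^*_t+(\ell_{H_tz}-\ell_t^*)^+$,
$$\Phi\le M\ell^*_T+\sum_{t<T}E[\ell^*_{t+1}-\ell^*_t\mid\theta,H_t,e_t].$$
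The last sum involves only $\theta$ and one run of $\pi$, and its mean is at most $\delta$ by (2). On $\mathcal A$, the definition of $\tau$ and (6) give $M\le4Y+4$. In any event $M\le T$. Hence
$$E\Phi\le(4Y+4)\delta+T\bar\ell\zeta+\delta\le10Y\delta .$$
By Markov's inequality, Case 2 has probability at most $\omega$.

*Cases 3 and 4.* Assume that $\mathcal A$ holds and $n<K$. By Lemmas 5 and 6, this excludes probability at most $2\omega$. The final parameters depend on the cells that the runs read. We handle this by placing both cases in a small family of events that is fixed once $\theta$ is given.

For a fixed set $C$ of states, let $\mathcal E_C$ be the event that for some $t$ we have $X_1,\dots,X_t\notin C$ and $\sum_{u<t}P_{e_u}(C)>Y$. The process
$$1\{X_1,\dots,X_t\notin C\}\,\exp\Big(\sum_{u<t}P_{e_u}(C)\Big)$$
is a supermartingale, so $\Pr(\mathcal E_C\mid\theta)\le\exp(-Y)\le\omega$. By (6), Case 3 implies $\mathcal E_B$.

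Let $g=\lceil T/\omega\rceil$. For a fixed vector $v\in\{0,1/g,\dots,1\}^S$ with $v(s_0)\le4\omega$, set $D_{-1}=0$ and
$$D_t=\sum_{u\le t}\big(P_{e_u}v-v(X_u)\big),\qquad Z_t=2\omega+v(X_t)-D_{t-1}=2\omega+P_{e_t}v-D_t .$$
Given $\theta$, the process $Z$ is a martingale for the filtration of $(H_t,e_t)$, and $Z_0\le6\omega$. Stop it at the first $t$ with $D_t>2\omega$. The stopped process is nonnegative. Let $\mathcal E_v$ be the event that it reaches $1/2$. Then $\Pr(\mathcal E_v\mid\theta)\le12\omega$.

Let $V$ solve (4) with $P$ in place of $\hat P$. The algorithm halted with $\hat V(s_0)<\omega$, so Lemma 5 gives $V(s_0)\le9\omega/4$. Round $V$ up to a grid vector $v$, so that $v(s_0)\le4\omega$. For $e=(s,a)$ with $s\notin B$, the Bellman equation gives $V(s)\ge P_eV+\xi(e)(1-P_eV)-\kappa(e)$. Therefore
$$P_ev-v(s)\le\kappa(e)+\omega/T-\xi(e)(1-P_ev).$$
In Case 4 it follows that $D_t\le2\omega$ for all $t\le\tau$. If $P_{e_t}v\ge1/2$ for some $t\le\tau$, then $Z_t\ge1/2$. Otherwise $D_\tau\le2\omega-1/2$, and $Z_\tau\ge1/2$. So Case 4 implies $\mathcal E_v$.

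There are at most $(2g+2)^S$ choices of $(C,v)$. Given $\theta$, the number $U_{C,v}$ of runs in $\mathcal E_C\cup\mathcal E_v$ is binomial with mean at most $13\omega k$. So $E\exp(U_{C,v})\le\exp(23\omega k)$, and Jensen's inequality gives
$$E\max_{C,v}U_{C,v}\le S\ln(2g+2)+23\omega k\le24\omega k .$$
The last step uses $\omega k\ge8SL$. Thus Cases 3 and 4 contribute at most $24\omega$ for a uniformly chosen run.

The total is $\omega+\omega+2\omega+24\omega=28\omega$. ∎

### Proof of Corollary 3

Let $\pi$ have risk at most $\delta$. Let $m_h(\theta)$ be the probability, in environment $\theta$, that continuing $\pi$ from $h$ and then following its return policy fails to reach home at or after time $T$. That continuation is one way home from the last state of $h$. So $\ell_h=m_h+\delta$ satisfies (1), with $\bar\ell=2$.

The process $m_{H_t}(\theta)$ is a martingale for the filtration of $(\theta,H_t)$, with values in $[0,1]$ and mean at most $\delta$. By Ville's inequality,
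$$E\max_t\ell_{H_t}\le\delta+\int_0^1\min(1,\delta/x)\,dx=\delta\,(2+\ln(1/\delta)).$$
Apply Theorem 2 with this value in place of $\delta$. If the value is at least 1, the claim is vacuous. ∎

### Proof of Theorem 4

Let $\mu$ be a deterministic stationary policy, and let $v\in[0,1]^S$ with $v(s_0)=0$. Call $\theta$ *valid* for $(\mu,v)$ if
$$1-\gamma+\gamma P^\theta_{s,\mu(s)}v\le v(s)\quad\text{for all } s\ne s_0.$$
In a valid environment, following $\mu$ from $s$ gives $E[1-\gamma^\sigma]\le v(s)$.

For $x\in(0,1)$ and a function $F$ of $\theta$, let $q^b_x(F)=\inf\{y:b(F>y)\le x\}$. Under $b$, the function $F$ exceeds this quantile with probability at most $x$, and is at least this quantile with probability at least $x$. Define $(\mathcal T_{b,x}v)(s_0)=0$ and
$$(\mathcal T_{b,x}v)(s)=1-\gamma+\gamma\min_a q_x^b(P_{s,a}v),\qquad s\ne s_0 .$$
This is a monotone $\gamma$-contraction. Its fixed point $v$ and a greedy policy $\mu$ satisfy
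$$b(\theta\text{ is invalid})\le Sx,\qquad x\,v(s)\le r^\sharp(s,b). \tag{7}$$

The first inequality is a union bound. For the second, write the law of each row as a mixture that has a component of weight $x$ supported on $\{P_ev\ge q^b_x(P_ev)\}$. Couple the rows so that all of them use this component together. On that event, $v(s)\le1-\gamma+\gamma\min_aP_{s,a}v$ for all $s\ne s_0$. So every policy, even one that knows $P$, has loss at least $v(s)$ there.

*The routine.* Let $\alpha=(S\delta)^{1/3}$ and $I=\lceil\ln(1/\alpha)/(1-\gamma)\rceil$. Form an empirical belief $\hat b$ from samples of $b$. Half-spaces in $\mathbb R^S$ have VC dimension $S+1$. By Vapnik and Chervonenkis (1971), $\tilde O(S/\alpha^2)$ samples therefore ensure the following with probability at least $1-\alpha$: for every row, $\hat b$ and $b$ agree on all half-spaces to within $\alpha/2$. Call such a sample good.

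Apply $\mathcal T_{\hat b,\alpha}$ a total of $I$ times, starting from the vector that equals 1 away from home. Call the result $\hat v$, and follow its greedy policy for at most $I$ steps.

The iterates decrease, so $\mathcal T_{\hat b,\alpha}\hat v\le\hat v$. On a good sample, $\theta$ is therefore invalid for $\hat v$ and its greedy policy with probability at most $3S\alpha/2$. The deadline adds at most $\gamma^I\le\alpha$ to the failure probability.

Now take any $(\mu,v)$ for which $b(\theta\text{ is invalid})\le\alpha/2$. On a good sample $\mathcal T_{\hat b,\alpha}v\le v$, so $\hat v\le v+\alpha$. Collecting terms gives $E_bf(s,b,\theta)\le5S\alpha+v(s)$. If instead $b(\theta\text{ is invalid})>\alpha/2$, we use $f\le1$. It follows that for every $(\mu,v)$, the function
$$\ell(\theta)=5S\alpha+v(s)+\frac2\alpha\,1\{\theta\text{ is invalid for }(\mu,v)\}$$
satisfies (1) at state $s$. It is bounded by $4/\alpha$.

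*Certifiable policies are guarded.* For a history ending at $s$, take $(\mu,v)$ from (7), using $x=\alpha^2/S$ and the policy's posterior at its first visit to $s$. Bound the maximum over time of the last two terms of $\ell$ by their sum over the states visited. Then apply certifiability at each first-visit time, truncated at $T$. This gives
$$E\max_t\ell_{H_t}\le5S\alpha+\frac{S\delta}{x}+\frac{2S^2x}{\alpha}=8S\alpha=\delta'. \qquad ∎$$
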